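# On Tuning-Free Communication-Efficient SGD for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD with error-compensated compression in both directions achieves a linear speedup on non-convex problems. Its guarantee requires identical data, finite variance, and a step size restricted by the smoothness and compression constants. Later methods need fewer communication rounds, but their best rates require tuning to the problem. We propose a method with double compression that is not given the smoothness, the initial gap, the noise level, the tail index of the noise, or the compression level. Once the budgets exceed a polylogarithmic threshold, it attains the optimally tuned rate up to an absolute constant and an additive lower-order term. The result holds in expectation and with high probability, for heterogeneous data, and for noise with a finite moment of any order $\alpha\in(1,2]$. For identical data, the same method also matches the rate of communication-free local updates whenever that rate is better. The main idea is to certify descent from gradients alone, so that all hyperparameter settings can share their progress. The cost of searching then becomes additive instead of multiplicative.

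## Introduction

In Federated Learning (FL), $K$ workers train one model by exchanging messages with a server. The task is

$$\min_{x\in\mathbb R^d} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x), \tag{1}$$

where $f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(x;\xi)$ is $L$-smooth and possibly non-convex. There are $R$ communication rounds. Each worker evaluates $p$ stochastic gradients per round, and $T=pR$ in total. Every message passes through a compressor with contraction parameter $\delta$. Let $\Delta$ bound the initial gap and let $\sigma^2$ bound the gradient variance.

For identical data, Gao, Xu, and Huang (2021) prove that local SGD with double error compensation has average expected squared gradient norm

$$O\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{K}+\frac{p\eta^2L^2\sigma^2}{\delta^4}\Big)\qquad\text{for step sizes }\eta\lesssim\frac{\delta^2}{pL}.$$

This gives the rate $O(1/\sqrt{KT})$ with $O(K^{3/2}T^{1/2})$ rounds. NEOLITHIC (Huang et al. 2022), run with minibatches, attains the better rate

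$$\sqrt{\frac{L\Delta\sigma^2}{KT}}+\frac{L\Delta}{\delta R} \tag{2}$$

up to logarithmic factors, and the same work gives a lower bound of this order.

To reach (2), a method must choose its step size, its batch size, and the number of messages per update. The right choices depend on $L,\Delta,\sigma,\delta$, and, for heavy-tailed noise, on the tail index. Grid search avoids this knowledge but divides the budget among the grid points. Even on one machine, the tuning-free guarantees we know of therefore lose a polylogarithmic factor (Attia and Koren 2024; Khaled and Jin 2024). This raises a question: *Can one method, with all its messages compressed, attain the optimally tuned rate without losing more than a constant factor?*

We show that it can. Table 1 compares the guarantees.

| Method | Squared gradient norm, finite variance | DC | TF | HT | HP |
|---|---|---|---|---|---|
| Gao, Xu, and Huang (2021) | $O\big(\frac{\Delta+L\sigma^2\delta^{-4}}{\sqrt{KT}}\big)$ with $O(K^{3/2}T^{1/2})$ rounds | ✓ | ✗ | ✗ | ✗ |
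| Huang et al. (2022) | (2) up to logarithmic factors | ✓ | ✗ | ✗ | ✗ |
| Grid search, $K=1$ | $\big(\sqrt{L\Delta\sigma^2/T}+\frac{L\Delta+\sigma^2}{T}\big)\cdot\mathrm{polylog}$ | ✗ | ✓ | ✗ | ✓ |
| This paper | $O(1)$ times (2), plus $\frac{\sigma^2}{KT}\cdot\mathrm{polylog}$ | ✓ | ✓ | ✓ | ✓ |

Table 1: DC denotes *double compression*, TF *tuning-free*, HT *heavy-tailed noise*, and HP *high probability*.

Our contributions are the following:

- We attain (2) without tuning and without a logarithmic factor on either term. To our knowledge, a constant-factor tuning-free guarantee is new even for one worker and no compression.
- We weaken finite variance to a finite $\alpha$-th moment, and attain the optimal rate without knowing $\alpha$. High confidence costs nothing in the leading terms, and the data need not be similar across workers.
- For identical data, the method attains the better of the synchronized and local rates. It is not told whether the data are identical.

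These guarantees concern a new algorithm that uses the same gradient and message budgets as compressed local SGD. They are complexity results: the constants and the polylogarithmic threshold are large, and we report no experiments.

## Related Works

**Rounds and Compression** Yu, Jin, and Yang (2019) obtain $O(K^{3/2}T^{1/2})$ rounds for uncompressed local SGD with identical data. Tang et al. (2019) analyze error compensation in both directions. Fatkhullin, Tyurin, and Richtárik (2023) remove data similarity assumptions for uplink compression by using momentum. For identical data and random sparsification in both directions, Tyurin (2025) shows that the better of synchronous and single-worker SGD is optimal up to logarithms. Begunov and Tyurin (2026) go below that bound under additional structure, using independent unbiased messages to different workers. Our model has a single broadcast.

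**Unknown Parameters and Heavy Tails** Normalized error feedback can use step sizes independent of the problem (Sadiev et al. 2025), but this does not give the tuned dependence on $L,\Delta,\sigma$. The grid searches of Attia and Koren (2024) and Khaled and Jin (2024) recover that dependence up to logarithms, under bounded or light-tailed noise. With a finite $\alpha$-th moment, the optimal gradient norm is of order $T^{-(\alpha-1)/(3\alpha-2)}$ (Zhang et al. 2020). Normalized SGD attains it when $\alpha$ is known. Its guarantee for unknown $\alpha$ is the slower $T^{-(\alpha-1)/(2\alpha)}$ (Hübler, Fatkhullin, and He 2025; Liu and Zhou 2025).

**Techniques Used in This Paper** Our gradient estimator combines three existing ideas. These are repeated residual compression (Huang et al. 2022), learned shifts (Richtárik, Sokolov, and Fatkhullin 2021), and randomized telescoping (Rhee and Glynn 2015), which Zukerman, Hamoud, and Levy (2025) apply to compression bias. Cutkosky, Mehta, and Orabona (2023) estimate function differences by gradients at random points of a segment. Validating candidate outputs follows Ghadimi and Lan (2013), and growing from a tiny initial distance follows Ivgi, Hinder, and Carmon (2023). Our scheduling rule is the greedy rule for decaying bandits (Heidari, Kearns, and Roth 2016), although our rewards need not decay. What we add is a descent certificate that remains valid without knowing $L$ or $\sigma$, and the proof that it makes the search cost additive.

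## Preliminaries

In each round, a worker may evaluate $p$ stochastic gradients and send one compressed vector. The server then broadcasts one compressed vector. Nothing else is communicated, and no shared randomness is used. A node may also apply its compressor locally without sending the result. All samples are independent.

**Assumption 1. Smoothness:** *Every $\nabla f^{(k)}$ is $L$-Lipschitz, and $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$.*

**Assumption 2. Bounded noise moment:** *Stochastic gradients are unbiased, and for some $\alpha\in(1,2]$,*

$$\mathbb E\|\nabla F^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^\alpha\le\sigma^\alpha,\qquad\forall k,\ \forall x .$$

**Assumption 3. Numerical range:** *The method is given an integer $J$ such that $K$, $T$, $L^{\pm1}$, $\Delta^{\pm1}$, $\sigma$ and $\max_k\|\nabla f^{(k)}(x_0)\|$ are at most $2^J$.*

For any fixed problem, the default $J=\lceil\log_2^2(KT)\rceil$ satisfies Assumption 3 for all large $T$. The inputs of the method are only $x_0,K,p,R,J$. We write

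$$q=\frac{\alpha-1}{\alpha},\quad M=32J^2,\quad S=20J,\quad m=\Big\lfloor\frac{R}{9M}\Big\rfloor,\quad w=\Big\lfloor\frac{m}{(S+1)^2}\Big\rfloor .$$

The exponent $q$ appears only in the analysis. The constants $c,C,C_0$ are positive and absolute. In particular, they do not depend on $\alpha$ or $d$.

## Tuning-Free Distributed SGD with Compressed Gradients

### Self-Tuning SGD with Compressed Gradient

**Definition 1.** *(Stich, Cordonnier, and Jaggi 2018) An operator $Q$ is a $\delta$-contraction, $0<\delta\le1$, if $\mathbb E\|v-Q(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$.*

Deterministic operators such as top-$k$ are included. A random operator uses fresh independent randomness at each call. Different nodes may use different $\delta$-contractions.

For an integer $\mu\ge1$, put $r_0=v$, $r_{i+1}=r_i-Q(r_i)$, and $Q_\mu(v)=\sum_{i<\mu}Q(r_i)$. Sending $Q_\mu(v)$ takes $\mu$ rounds, and

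$$\mathbb E\|v-Q_\mu(v)\|^2\le(1-\delta)^\mu\|v\|^2. \tag{3}$$

The method performs $M$ short trials. Each trial uses a *configuration* $(\text{mode},n,\ell)$. The mode is *joint* or *local*. The number of steps $n\ge1$ is a power of two, at most $m$ in joint mode and at most $pm$ in local mode. The length $\ell$ is a power of two in $[2^{-3J},2^{3J}]$.

---
**Algorithm 1** One trial from $x$ with configuration $(\text{mode},n,\ell)$

**Initialization:** $y_0=x$ and $h=\ell/n$. In joint mode, set $\mu=\lfloor m/n\rfloor$. Worker $k$ then averages $pm$ stochastic gradients at $x$ and sends the average through $Q_m$. The worker and the server store the result as $c^{(k)}$.

**for** $t=0,\dots,n-1$ **do**

1. In joint mode:
   - *Worker $k$:* Average $p\mu$ stochastic gradients at $y_t$ into $g^{(k)}$, and set $u_0=g^{(k)}-c^{(k)}$. Draw $j_k\ge1$ with $\Pr(j_k=j)=2^{-j}$. For $i=0,\dots,j_k$, compute $s_i^{(k)}=Q_\mu(u_i)$ and $u_{i+1}=2(u_i-s_i^{(k)})$. Send only $s^{(k)}_0$ and $s^{(k)}_{j_k}$.
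   - *Worker $k$ and server:* Set $c^{(k)}\leftarrow c^{(k)}+s_0^{(k)}$.
   - *Server:* Form $\hat g=\frac1K\sum_k(c^{(k)}+s^{(k)}_{j_k})$ and broadcast $d_t=Q_\mu(\hat g)$.
2. In local mode, worker 1 averages $\lfloor pm/n\rfloor$ stochastic gradients at $y_t$ into $d_t$.
3. Set $y_{t+1}=y_t-h\,d_t/\|d_t\|$, with no move if $d_t=0$.

**end for**

---

A trial fits in $6m$ rounds, including the rounds spent sampling. To evaluate it, we use an *averaging call*. Worker $k$ has $w$ rounds to prepare a vector $X^{(k)}$. After $2w$ more rounds, every node knows

$$Y=Q_w\Big(\frac1K\sum_k Q_w(X^{(k)})\Big).$$

Averaging calls implement three operations.

- **Publishing a trial point $y_t$.** Worker 1 inputs $K(y_t-x)$ and the others input zero. The published point is the projection of $x+Y$ onto the ball of radius $\ell$ around $x$.
- **Measuring a gradient at $z$.** Each worker inputs the mean of $pw$ stochastic gradients at $z$. The estimate $\hat G(z)$ is the median of $\|Y\|$ over $S$ independent calls.
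- **Measuring descent from $x$ to $y$.** Each worker inputs the mean of stochastic gradients at the points $x+\frac{i-U_i}{pw}(y-x)$, $i=1,\dots,pw$. The $U_i$ are its own independent uniform variables on $[0,1]$. The estimate $\hat D(x,y)$ is the median of $\langle Y,x-y\rangle$ over $S$ independent calls.

---
**Algorithm 2** Self-Tuning SGD with Compressed Gradients

**Initialization:** $x=x_0$. The pool contains all configurations with $\ell=2^{-3J}$, each with score $+\infty$.

**repeat** $M$ times

1. Select a configuration $(\text{mode},n,\ell)$ of highest score in the pool, breaking ties in a fixed order. Run Algorithm 1 from $x$.
2. Publish $y_n$ as $y$. Worker 1 draws $S$ independent uniform indices from $\{0,\dots,n-1\}$ and publishes those iterates as $z_1,\dots,z_S$.
3. Measure $\hat G(z_1),\dots,\hat G(z_S)$. Let $\hat\varepsilon$ be the smallest gradient measurement in all trials so far, including this one, and let $\hat x$ be its point.
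4. Measure $\hat D=\hat D(x,y)$.
5. If $\hat D\ge\hat\varepsilon\ell/16$, *accept*: set $x\leftarrow y$ and set the configuration's score to $\hat D$. If $(\text{mode},n,2\ell)$ is a configuration not yet in the pool, add it with score $+\infty$.
6. Otherwise, keep $x$ and set the configuration's score to $0$.

**return** $\hat x$

---

Each repetition makes $(S+1)^2$ averaging calls, so it takes at most $9m$ rounds. The method therefore respects both budgets. All its decisions depend on broadcast values, so every node can compute them.

The idea is as follows. Until a nearly stationary point is found, a correctly tuned configuration always earns a certain score. Any other configuration either makes comparable progress, which is kept, or falls below that score and is never selected again. Each configuration thus wastes at most one trial.

This argument needs reliable descent measurements. A long segment could hide a narrow, steep rise of $f$ between the sampled points. Step 5 prevents this, because a length becomes available only after half that length has produced certified descent.

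**Theorem 1.** *Under Assumptions 1–3, suppose $\delta R\ge C_0J^6$ and $T\ge C_0J^{12}$. With probability at least $1-2^{-19J}$, Algorithm 2 returns a point with*

$$\|\nabla f(\hat x)\|\le C\min_{C_0J^6\le N\le\delta R}\left\{\sqrt{\frac{L\Delta}{N}}+\sigma\Big(\frac{N}{KT}\Big)^{q}\right\}. \tag{4}$$

*The same bound holds for $(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}$.*

The expression in braces is the usual bound for $N$ uncompressed steps of tuned normalized SGD with $KT$ samples. Algorithm 2 competes with the best $N$ in the stated range.

**Corollary 1.** *Under the conditions of Theorem 1, the right side of (4) is*

$$O\left(\sqrt{\frac{L\Delta}{\delta R}}+\Big(\frac{L\Delta\,\sigma^{\alpha/(\alpha-1)}}{KT}\Big)^{\frac{\alpha-1}{3\alpha-2}}+\sigma\Big(\frac{J^6}{KT}\Big)^{\frac{\alpha-1}{\alpha}}\right). \tag{5}$$

*In particular, for $\alpha=2$,*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(\frac{L\Delta}{\delta R}+\sqrt{\frac{L\Delta\sigma^2}{KT}}+\frac{J^6\sigma^2}{KT}\right). \tag{6}$$

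For fixed $L,\Delta,\sigma>0$ and the default $J$, the last term is of lower order. By (6), $O(\sqrt{KT}/\delta)$ rounds then give a linear speedup, and the leading constant does not depend on $\delta$.

The second term of (5) matches the known lower bounds for $KT$ gradient queries. These are due to Arjevani et al. (2023) for $\alpha=2$, and to Zhang et al. (2020) and Liu and Zhou (2025) for $\alpha<2$ and zero-respecting methods. Such a method starts at zero, and each node uses only coordinates that have been nonzero in a gradient or message it has seen.

The first term is also necessary for this class. The following is the argument of Huang et al. (2022), adapted to our model.

**Proposition 1.** *For $K\ge2$ and any $p,R,L,\Delta,\delta$, there are a noiseless problem satisfying Assumption 1 and a random $\delta$-contraction for which every zero-respecting method has $\mathbb E\|\nabla f(\hat x)\|^2\ge cL\Delta/(1+\delta R)$.*

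### Local Updates with Identical Data

With identical data, as in Gao, Xu, and Huang (2021), a worker can make progress without communicating. Algorithm 2 exploits this through its local trials. Since all workers take part in measuring descent, these trials do not harm the guarantee when the data differ.

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $f^{(k)}=f$ for all $k$. Then both conclusions also hold with the right side of (4) replaced by*

$$C\min_{C_0J^6\le N\le T}\left\{\sqrt{\frac{L\Delta}{N}}+\sigma\Big(\frac NT\Big)^{q}\right\}.$$

**Corollary 2.** *Under the conditions of Theorem 2 with $\alpha=2$,*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(\min\left\{\frac{L\Delta}{\delta R}+\sqrt{\frac{L\Delta\sigma^2}{KT}}+\frac{J^6\sigma^2}{KT},\ \ \frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{T}}+\frac{J^6\sigma^2}{T}\right\}\right).$$

Apart from the terms containing $J$, this is the minimum that appears in the lower bound of Tyurin (2025). The method attains it without knowing which branch is smaller.

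## Conclusions

We showed that non-convex federated optimization with double compression can be made tuning-free at a constant-factor cost in the leading terms. One method adapts to the smoothness, the initial gap, the noise level, the tail index and the compressor. The numerical range and the confidence affect only a lower-order term and the minimum budgets. We have not optimized the powers of $J$, and we make no claim for budgets below the stated thresholds.

## Appendix: Proofs

### Setup

We prove both theorems together. For Theorem 1, fix $N\in[C_0J^6,\delta R]$, set $K'=K$, and call the joint mode the *reference mode*. For Theorem 2, fix $N\in[C_0J^6,T]$, set $K'=1$, and call the local mode the reference mode. Define

$$\varepsilon=\sqrt{L\Delta/N}+\sigma\big(N/(K'T)\big)^q .$$

Then

$$L\Delta\le N\varepsilon^2,\qquad 2^{-3J/2}\le\varepsilon\le2^{J+1}. \tag{7}$$

Take $C_0$ sufficiently large. Then $J\ge4$, so there are at most $2(J+1)(6J+1)\le M/2$ configurations. Also $w\ge cR/J^4$, which gives

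$$(1-\delta)^{w/2}\le2^{-50J},\qquad pw\ge T/N,\qquad (pw)^{3/2}\ge T\ge N. \tag{8}$$

The last bound uses $T\ge C_0J^{12}$.

Let $n_*$ be the largest power of two not exceeding $N/(400M)$. Since $N\ge C_0J^6$,

$$n_*\ge\frac{N}{800M}\ge100S\sqrt N. \tag{9}$$

Let $\ell_*$ be the largest power of two not exceeding $n_*\varepsilon/L$. By (7) and Assumption 3, it lies in $[2^{-3J},2^{3J}]$. A *reference configuration* has the reference mode, $n=n_*$ and $\ell\le\ell_*$. Its step length satisfies $Lh\le\varepsilon$.

We have $m\ge R/(18M)$. If the reference mode is joint, this gives $\lfloor m/n_*\rfloor\ge11R/N\ge11/\delta$. If it is local, this gives $\lfloor pm/n_*\rfloor\ge11T/N$. So $n_*$ is an allowed step count, and the batch size $b$ of a reference trial is at least $T/N$. In a joint reference trial,

$$\rho:=(1-\delta)^{\mu/2}\le e^{-11/2}\le1/200 .$$

On every execution, all queried and published points lie within distance $M2^{3J}\le2^{4J}$ of $x_0$. On this ball,

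$$\|\nabla f^{(k)}(x)\|+\sigma\le2^{6J}. \tag{10}$$

We use the inequality of von Bahr and Esseen (1965). For independent centered $X_i$ and $1\le\alpha\le2$, it states that $\mathbb E|\sum_iX_i|^\alpha\le2\sum_i\mathbb E|X_i|^\alpha$. It extends to vectors by taking inner products with an independent standard Gaussian vector and averaging. Hence

$$\Big(\mathbb E\Big\|\frac1b\sum_{i=1}^bX_i\Big\|^\alpha\Big)^{1/\alpha}\le2b^{-q}\Big(\frac1b\sum_{i=1}^b\mathbb E\|X_i\|^\alpha\Big)^{1/\alpha}. \tag{11}$$

The probabilities in the lemmas are conditional on the history before the operation concerned.

### Measurements

Call a length $\ell$ *safe* if $\ell\le N\varepsilon/L$.

**Lemma 1.** *Each of the following holds with probability at least $1-2^{-S}$.*

1. *A published point is within $2^{-11J}$ of the intended point.*
2. *A gradient measurement satisfies $\big|\hat G(z)-\|\nabla f(z)\|\big|\le64\varepsilon$.*
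3. *If $\ell$ is safe, the descent measurement satisfies $|\hat D(x,y)-(f(x)-f(y))|\le64\varepsilon\ell$.*

*Proof.* Every input of an averaging call has expected norm at most $2^{6J}$. Apply (3) on both links and use (8) to get

$$\mathbb E\Big\|Y-\frac1K\sum_kX^{(k)}\Big\|\le3\cdot2^{-50J}2^{6J}\le2^{-40J}\le\varepsilon. \tag{12}$$

The intended point lies in the ball used for publishing, so projection does not increase the error. Markov's inequality bounds the failure probability in part 1 by $2^{-29J}$.

In either measurement, (8) and (11) bound the expected norm of the averaged gradient noise by $2\sigma(Kpw)^{-q}\le2\varepsilon$. For a gradient measurement, this gives $\mathbb E\|Y-\nabla f(z)\|\le3\varepsilon$.

For a descent measurement, let $\bar g=\int_0^1\nabla f(x+s(y-x))\,ds$, so that $f(x)-f(y)=\langle\bar g,x-y\rangle$. We have $\|x-y\|\le\ell$. The exact local gradient at a sampled point therefore differs from its mean over the corresponding subinterval by at most $L\ell/(pw)$. These differences are independent and centered. Their average has expected norm at most $L\ell/(pw)^{3/2}\le\varepsilon$, by safety and (8). Thus $\mathbb E\|Y-\bar g\|\le4\varepsilon$.

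In both cases, one call has vector error above $64\varepsilon$ with probability at most $1/16$. The median can fail only if at least half of the calls do. This has probability at most $2^S16^{-S/2}=2^{-S}$. ∎

### Reference trials

Consider a reference trial. Write $G_t=\|\nabla f(y_t)\|$, and let $\mathbb E_t$ denote expectation given the history before step $t$. Let $B_t$ be the indicator of the event

$$\|d_t-\nabla f(y_t)\|>G_t/4+900\varepsilon .$$

**Lemma 2.** *There is a nonnegative adapted process $Z_t$ with $\mathbb EZ_0\le1$ and*

$$\mathbb E_tB_t\le\frac{1+Z_t}{50},\qquad\mathbb E_tZ_{t+1}\le\frac{1+Z_t}{50}.$$

*Proof.* In local mode, $f^{(1)}=f$, and (11) gives $\mathbb E_t\|d_t-\nabla f(y_t)\|\le2\varepsilon$. So $Z_t=0$ works.

In joint mode, fix a worker and extend its sequences $u_i,s_i$ to all $i\ge0$, independently of $j_k$. Conditional on $u_0$, (3) gives

$$\mathbb E\|u_i\|^2\le(2\rho)^{2i}\|u_0\|^2,\qquad\mathbb E\|s_i\|^2\le4\,\mathbb E\|u_i\|^2 .$$

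Since $2^{-i}s_i=2^{-i}u_i-2^{-i-1}u_{i+1}$, we have $\sum_{i\ge1}2^{-i}s_i=u_0-s_0$, with convergence in mean square. Therefore $\omega^{(k)}=s_{j_k}-(u_0-s_0)$ is centered given $u_0$, and

$$\mathbb E\big[\|\omega^{(k)}\|^2\mid u_0\big]\le4\sum_{i\ge1}(2\rho^2)^i\|u_0\|^2\le16\rho^2\|u_0\|^2. \tag{13}$$

The server's vector is $\hat g=\frac1K\sum_k(g^{(k)}+\omega^{(k)})$.

For vectors indexed by workers, write $|X|_t=(\frac1K\sum_k\mathbb E_t\|X^{(k)}\|^\alpha)^{1/\alpha}$. Let $c_t^{(k)}$ be the shift before step $t$, and put

$$a_t=\Big(\frac1K\sum_k\|c_t^{(k)}-\nabla f^{(k)}(y_t)\|^\alpha\Big)^{1/\alpha},\qquad Z_t=\frac{K^{-q}a_t}{200\varepsilon},\qquad\nu=2\sigma b^{-q}.$$

Then $K^{-q}\nu\le2\varepsilon$, and (11) gives $|u_0|_t\le a_t+\nu$. By (13) and Jensen's inequality, $|\omega|_t\le4\rho(a_t+\nu)$. The workers' estimation errors are conditionally independent and centered, so (11) yields

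$$\mathbb E_t\|\hat g-\nabla f(y_t)\|\le2K^{-q}\big(\nu+4\rho(a_t+\nu)\big)\le12\varepsilon+8\varepsilon Z_t .$$

The broadcast adds expected error at most $\rho\,\mathbb E_t\|\hat g\|$. Hence

$$\mathbb E_t\|d_t-\nabla f(y_t)\|\le G_t/200+18\varepsilon+12\varepsilon Z_t .$$

Markov's inequality gives $\mathbb E_tB_t\le1/50+Z_t/75$.

Next, $c_{t+1}^{(k)}=g^{(k)}-(u_0-s_0)$, and one step changes each local gradient by at most $Lh\le\varepsilon$. By Jensen's and Minkowski's inequalities,

$$\mathbb E_ta_{t+1}\le\nu+\rho(a_t+\nu)+\varepsilon .$$

Thus $\mathbb E_tZ_{t+1}\le\rho Z_t+1/50$.

Finally, the initialization uses $pm\ge b$ samples and $m\ge w$ messages. By (3), (8) and (10), $\mathbb Ea_0\le\nu+\varepsilon$. Hence $\mathbb EZ_0\le1$. ∎

One large noise value can corrupt a shift for several steps, so the indicators $B_t$ are dependent. The next proof handles this by including $Z_t$ in a supermartingale.

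**Lemma 3.** *Suppose a reference trial starts at $x$ with $f(x)\le f(x_0)$. Let $\bar G=\frac1n\sum_{t<n}G_t$. With probability at least $1-2^{-S}$,*

$$f(x)-f(y_n)\ge\ell\,(\bar G/4-1803\varepsilon).$$

*Proof.* Set $\Gamma=100\varepsilon\sqrt N$ and $\lambda_t=\min\{1,(G_t+\varepsilon)/\Gamma\}$. Since $G_{t+1}\le G_t+\varepsilon$, we have $\lambda_{t+1}\le2\lambda_t$. Also $e^{\lambda_tB_t}\le\min\{e,1+2\lambda_tB_t\}$. Lemma 2 gives

$$\mathbb E_t\big[(1+\lambda_{t+1}Z_{t+1})e^{\lambda_tB_t}\big]\le1+\frac{2+2e}{50}\lambda_t(1+Z_t)\le e^{\lambda_t/6}(1+\lambda_tZ_t).$$

So $(1+\lambda_tZ_t)\exp\big(\sum_{i<t}\lambda_i(B_i-\frac16)\big)$ is a nonnegative supermartingale with initial expectation at most 2. By Ville's maximal inequality, with probability at least $1-2e^{-S}\ge1-2^{-S}$,

$$\sum_{i<t}\lambda_iB_i\le\frac16\sum_{i<t}\lambda_i+S\qquad\text{for all }t\le n. \tag{14}$$

Assume this event. For any vectors $v$ and $d'$, we have $\langle v,d'/\|d'\|\rangle\ge\|v\|-2\|d'-v\|$, with the convention $0/0=0$. Use this when $B_i=0$, and use the lower bound $-\|v\|$ when $B_i=1$. Smoothness gives

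$$f(y_i)-f(y_{i+1})\ge h\Big(\frac{G_i}2-\frac32G_iB_i-1801\varepsilon\Big). \tag{15}$$

We show by induction that $G_t+\varepsilon\le\Gamma$. Suppose this holds for all $i<t$. Then (14) gives

$$\sum_{i<t}G_iB_i\le\frac16\sum_{i<t}(G_i+\varepsilon)+S\Gamma,$$

and $S\Gamma\le n\varepsilon$ by (9). Summing (15),

$$f(x)-f(y_t)\ge h\Big(\frac14\sum_{i<t}G_i-1803\,n\varepsilon\Big). \tag{16}$$

By (7), $Lh\le\varepsilon$ and $n\le N$, it follows that $f(y_t)-f^*\le1804N\varepsilon^2/L$. Smoothness implies $G_t^2\le2L(f(y_t)-f^*)\le3608N\varepsilon^2$, so $G_t+\varepsilon\le\Gamma$. The same argument covers $t=0$. Inequality (16) at $t=n$ is the claim. ∎

### Proof of Theorems 1 and 2

In a trial, each sampled index has $G_t\le2\bar G$ with probability at least $1/2$. So at least one of the $S$ indices has this property, except with probability $2^{-S}$.

Let $\mathcal E$ be the event that this happens in every trial, and that the conclusions of Lemmas 1 and 3 hold whenever their hypotheses do. Since $M(2S+4)\le M(S+1)^2\le R\le2^J$,

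$$\Pr(\mathcal E^c)\le M(2S+4)2^{-S}\le2^{-19J}.$$

Work on $\mathcal E$, and put $A=2\cdot10^5$. We claim that the final value of $\hat\varepsilon$ is at most $A\varepsilon$. Suppose not. As $\hat\varepsilon$ never increases, $\hat\varepsilon>A\varepsilon$ at every acceptance test.

*Step 1: all lengths in the pool are safe, and accepted trials decrease $f$.* The initial length is safe by (7). Suppose a trial with safe length $\ell$ is accepted. Then $\hat D\ge A\varepsilon\ell/16\ge128\varepsilon\ell$, and Lemma 1 gives

$$f(x)-f(y)\ge\hat D/2\ge64\varepsilon\ell. \tag{17}$$

By induction $f(x)\le f(x_0)$, so $64\varepsilon\ell\le\Delta\le N\varepsilon^2/L$. Hence $2\ell$ is safe as well, and the induction continues.

*Step 2: every reference trial is accepted.* By Step 1, Lemma 3 applies. By (7) and (10), a publishing error of $2^{-11J}$ changes $f$ by at most $2^{-5J}\le\varepsilon\ell$. It changes the gradient by at most $\varepsilon$. Therefore

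$$\hat D\ge\ell\,(\bar G/4-1868\varepsilon),\qquad\hat\varepsilon\le2\bar G+65\varepsilon .$$

Together these give $\hat D\ge\ell(\hat\varepsilon/8-1900\varepsilon)\ge\hat\varepsilon\ell/16$.

*Step 3: the pool always contains a score of at least $\theta:=A\varepsilon\ell_*/16$.* Consider the longest reference configuration in the pool. If it has not been tried, its score is infinite. If it has been tried, it was accepted by Step 2. Its length must then be $\ell_*$, since otherwise its double would be in the pool. Its latest trial was accepted, so its score is at least $\theta$.

*Step 4: counting trials.* By Step 3, a configuration whose score falls below $\theta$ is never selected again. There are at most $M/2$ configurations. Hence at least $M/2$ trials are accepted with $\hat D\ge\theta$. By (17), each of them lowers $f$ by at least $\theta/2$, and no repetition raises $f(x)$. Using $\ell_*\ge n_*\varepsilon/(2L)$, (9) and (7),

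$$\Delta\ge\frac{M\theta}4\ge\frac{AMn_*\varepsilon^2}{128L}\ge\frac{A}{102400}\cdot\frac{N\varepsilon^2}{L}>\Delta .$$

This contradiction proves the claim.

On $\mathcal E$, Lemma 1 now gives $\|\nabla f(\hat x)\|\le(A+64)\varepsilon$. By (7) and (10), the complement of $\mathcal E$ contributes at most $2^{12J}2^{-19J}\le\varepsilon^2$ to $\mathbb E\|\nabla f(\hat x)\|^2$. The algorithm does not depend on $N$, so we may take the minimizing $N$. ∎

### Proof of Corollaries 1 and 2

The two terms in (4) are equal at

$$N_0=(L\Delta/\sigma^2)^{1/(1+2q)}(KT)^{2q/(1+2q)},$$

where $N_0=\infty$ if $\sigma=0$. Their common value is the second term of (5). If $N_0$ is in the allowed interval, choose $N=N_0$. If $N_0>\delta R$, choose $N=\delta R$, where the first term of (4) dominates. If $N_0<C_0J^6$, choose $N=C_0J^6$, where the second term of (4) dominates. This proves (5), and squaring gives (6).

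The same calculation applies to Theorem 2 with $(K,\delta R)$ replaced by $(1,T)$. Both bounds concern the same output, which proves Corollary 2. ∎

### Proof of Proposition 1

For each $D$, Carmon et al. (2020) construct a function $\Phi=\sum_{i=1}^D\phi_i$ on $\mathbb R^D$ with the following properties:

- The term $\phi_1$ depends only on $x_1$. For $i\ge2$, $\phi_i$ depends only on $(x_{i-1},x_i)$ and has zero gradient when $x_{i-1}=0$.
- Every term is smooth with an absolute constant.
- $\Phi(0)-\inf\Phi\le12D$, and $\|\nabla\Phi(x)\|\ge1$ whenever $x_D=0$.

Take $D=\lfloor2\delta R\rfloor+2$ and $f(x)=cL\gamma^2\Phi(x/\gamma)$, where $\gamma^2=\Delta/(12cLD)$. Give the odd terms to $\lceil K/2\rceil$ workers and the even terms to the others. Use weights of at most 3 so that the local functions average to $f$. Assumption 1 holds for a small absolute $c$.

Let $Q(v)=v$ with probability $\delta$, and $Q(v)=0$ otherwise. Suppose all delivered broadcasts are supported on the first $i$ coordinates. No worker holds two consecutive terms, so all nodes remain supported on the first $i+1$ coordinates. Each delivered broadcast therefore raises $i$ by at most one.

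With probability at least $1/2$, at most $2\delta R$ broadcasts are delivered. In that case $\hat x_D=0$, and $\|\nabla f(\hat x)\|^2\ge cL\Delta/(12D)$. ∎
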